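# When Do Market Scoring Rules Learn? Risk-Aversion Thresholds For Agents Who Trade Repeatedly

Claude

*Autonomous unpublished manuscript*

## Abstract

A market scoring rule (MSR) pools the beliefs of risk-averse agents. We ask whether this pool learns: over $T$ binary events, with wealth carried forward, does the closing price predict nearly as well as the best agent? For Kelly bettors in competitive equilibrium it is known to do so. We show that when myopic agents trade with a smooth MSR until the price settles, the answer is governed by a threshold in risk aversion that depends on the order of arrival.

Consider $n\ge2$ agents with constant relative risk aversion $\gamma\ge1$, whose beliefs have log-odds in $[-L,L]$. If $\gamma<2$, as for Kelly bettors, an adaptive adversary can force linear log-loss regret under every arrival rule. For the logarithmic MSR with random arrivals weighted by account size, expected regret is $O(\log T)$ once $\gamma\ge\gamma_0(L)$, where $\gamma_0$ is independent of $n$ and tends to $2$ as $L\to0$. With uniformly random arrivals and fixed $L$, the threshold is $\Theta(\sqrt n)$. With round-robin arrivals and $n\ge3$, no value of $\gamma$ suffices.

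## 1 Introduction

Why should the price in a prediction market be as accurate as the best forecaster who trades in it? The usual answer is selection: good forecasters grow rich, and the rich move prices. Beygelzimer et al. [2012] made this exact. If all agents have logarithmic utility (they are *Kelly bettors*) and every market clears in competitive equilibrium, then wealth is updated by Bayes' rule. The price then has bounded log-loss regret against every agent, on every sequence of outcomes.

A market scoring rule (Hanson [2003]) does not clear at one price. Agents arrive one at a time, trade at the prices they find, and come back when others have moved them. Chakraborty and Das [2015] showed that the trade of a newly arrived risk-averse agent is an opinion pooling step, and in two cases they interpreted the market maker as a Bayesian learner. They left open what happens when agents trade until convergence, so that their order and their changing wealth matter. Behind this lies the question of whether the resulting pool actually learns whom to trust.

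We answer this question in the worst-case sense of Beygelzimer et al. The table gives the results for $n\ge2$ myopic agents with constant relative risk aversion (CRRA) $\gamma\ge1$ and belief log-odds in $[-L,L]$. The arrival rules are defined in Section 2.2.

| Arrival rule | Linear regret can be forced if | Expected regret is $O(\log T)$ if |
|---|---|---|
| Every rule | $\gamma<2$ | – |
| Size-weighted, logarithmic MSR | $\gamma<2$ | $\gamma\ge\gamma_0(L)$ |
| Every blind rule | $\gamma<\sqrt n/12$ | – |
| Uniformly random | $\gamma<1+\sqrt{n-1}$ | $\gamma\ge K(L)\,\Gamma_n$ |
| Round robin, $n\ge3$ | any $\gamma$ | never |

Here $\Gamma_n=(1+o(1))\sqrt n$ as $n\to\infty$, while $\gamma_0(L)\to2$ and $K(L)\to1$ as $L\to0$. Kelly bettors ($\gamma=1$) therefore fail however they are scheduled. For small disagreements, the exact boundary for the best schedule under the logarithmic MSR is $\gamma=2$, which corresponds to half-Kelly stakes.

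One mechanism explains every row. An agent who builds her position in many small trades pays close to her own valuation each time. She thus keeps only a share of the surplus she would get by buying everything at the closing price. We show that, for small disagreements, the market keeps up with her when this share always exceeds $1/\gamma$, and can be made to fall behind when it is below $1/\gamma$. The main work is to determine the worst-case share. It is $1/2$ under size-weighted arrivals, asymptotically $1/\sqrt n$ under uniform arrivals, and zero under round robin.

### 1.1 Related Work

The closest guarantee is that of Beygelzimer et al. [2012]. Other studies of selection and price accuracy include Sandroni [2000], Blume and Easley [2006], Kets et al. [2014], Dindo and Massari [2020], and Easley et al. [2025]. All of them assume that trade takes place at market-clearing prices, so arrival order plays no role. Our Lemma 2 uses the telescoping of marginal utilities that is standard in that literature.

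A second line of work treats sequential trade on a single event. Abernethy et al. [2014] showed that exponential-utility agents average natural parameters. Convergence of repeated trading was proved by Sethi and Vaughan [2016], by Frongillo and Reid [2015] for risk measures, and by Yu et al. [2022] for general utilities. Huang et al. [2026] illustrate numerically that trading order affects the distribution of welfare. We need bounds on each agent's part of the surplus that hold for all wealth profiles, and convergence results do not supply them. Our own convergence argument uses the sorted potential of Hendrickx and Tsitsiklis [2013].

Chen and Vaughan [2010] relate market makers to no-regret algorithms in a different sense, with outcomes playing the role of experts. Gu et al. [2026] ask when an accurate forecaster can profit, whereas we ask when the price inherits her accuracy. We know of no earlier regret thresholds for the closing price of a MSR with returning traders.

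## 2 Model and definitions

### 2.1 Market scoring rules and agents

Following Chakraborty and Das [2015], we use *well-behaved* scoring rules $s_x(p)=G(p)+G'(p)(x-p)$, $x\in\{0,1\}$, where $G$ is thrice differentiable with $G''>0$ on $(0,1)$. We write prices in log-odds, $p=P(\theta)=1/(1+e^{-\theta})$, and regard $s_x$ as a function of $\theta$. Moving the price from $\theta$ to $\theta'$ pays $s_x(\theta')-s_x(\theta)$ in outcome $x$, and

$$s_x'(\theta)=\beta(\theta)\,(x-P(\theta)),\qquad \beta=G''(P)\,P(1-P).$$

Put $b=\beta(0)$. The logarithmic MSR (LMSR) is the case $\beta\equiv b$.

There are $n\ge2$ agents. Each has a utility $u\in C^3(0,\infty)$ with $u'>0>u''$ and $u'(0+)=\infty$. Her *risk tolerance* is $\tau=-u'/u''$.

**Definition 1.** *For $\gamma\ge1$, an agent is $\gamma$-cautious if $0\le\tau'\le1/\gamma$.*

A CRRA agent with coefficient $\gamma$ has $u'(w)=w^{-\gamma}$ and $\tau(w)=w/\gamma$, so she is $\gamma$-cautious.

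The market for an event opens at $\theta=0$. An agent enters it with wealth $w>0$ and a belief $\pi$ whose log-odds $\ell\in[-L,L]$ stay fixed during the event. Her *portfolio* $(c_0,c_1)$, initially $(w,w)$, lists her wealth in the two outcomes. On each arrival she maximizes $\mathbb E_\pi u(c_X)$ as if this trade were her last. Define her expected marginal utility and her *mark* by

$$\Lambda=\mathbb E_\pi u'(c_X),\qquad r=\ell+\ln u'(c_1)-\ln u'(c_0).$$

The mark is the log-odds of her risk-neutral probability, and it starts at $\ell$. Part (a) below adapts Lemmas 3 and 4 of Chakraborty and Das to agents who already hold positions.

**Lemma 1.** *(a) A trade replaces the price $\theta$ and the trader's mark $r$ by a common value*

$$\theta'=r'=\frac{\theta+\tilde m\,r}{1+\tilde m}\quad\text{for some }\tilde m>0.\tag{1}$$

*(b) The gaps $|\theta-r|$ of all trades in an event sum to at most $CL$. The constant $C$ is independent of the beliefs and the order, and it stays bounded when $L$ is bounded and the opening wealths lie in a compact subset of $(0,\infty)^n$. If everyone arrives infinitely often, then all portfolios converge, and the price and all marks have a common limit $\theta_\infty$.*

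We call $P(\theta_\infty)$ the *closing price*.

### 2.2 Arrival rules and regret

An *arrival rule* generates, for each event, a possibly random order in which every agent appears infinitely often. It may depend on the state of the market.

- *Uniform* arrivals pick each trader independently and uniformly.
- *Round robin* repeats the order $1,\dots,n$.
- *Size-weighted* arrivals pick agent $j$ with probability proportional to $b+\tau_j(\min_x c_{j,x})$. For a common CRRA coefficient, this is proportional to $\gamma b$ plus the cash she does not currently have at stake.
- A rule is *blind* if it draws the order afresh for each event from a fixed law with the following property. The fraction of steps at which $j$ immediately follows $l$ converges almost surely to a constant $a_{lj}$, and the graph $\{a_{lj}>0\}$ is strongly connected.

Uniform and round-robin arrivals are blind.

Events $t=1,2,\dots$ are traded in succession, and realized wealth carries over. An adversary who sees the past chooses the beliefs $\pi_{j,t}$ before market $t$ opens, and chooses the outcome $x_t$ after it closes at $p_t$.

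**Definition 2.** *The regret of the market against agent $i$ is*

$$R_i(T)=\sum_{t=1}^T\ln\frac{\pi_{i,t}(x_t)}{p_t(x_t)}.$$

Let $w_{i,t}$ be her wealth after $t$ events, and put $W=\sum_j w_{j,0}$. The market maker loses at most $B=L\max_{[-L,L]}\beta$ per event, so $w_{i,T}\le W+BT$.

Throughout, $K\ge1$ denotes a constant, not always the same, that depends only on $L$ and the scoring rule and tends to $1$ as $L\to0$. For LMSR it does not depend on $b$.

## 3 MSR behavior over a sequence of events

We first reduce regret to a property of a single event and prove a guarantee for general scoring rules. We then obtain a stronger guarantee for LMSR, and finally give the lower bounds. Complete proofs are in the Supplementary Material.

Fix an agent $i$ and an event that she enters with wealth $w$. Let $\Lambda_\infty$ be her closing value of $\Lambda$, and define

$$Z=\ln\frac{\Lambda_\infty}{u'(w)},\qquad \Delta=\theta_\infty-\ell,\qquad g=\sum_{\text{her trades}}\frac{(\theta-r)^2}{1+\tilde m}.$$

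None of these depends on the outcome of the event. We call $g$ her *gain*. One trade at the closing price with no price impact would give $g=\Delta^2$, so $\mathbb Eg/\mathbb E\Delta^2$ is the share described in the introduction.

**Lemma 2.** $\displaystyle R_i(T)=\ln\frac{u_i'(w_{i,0})}{u_i'(w_{i,T})}+\sum_{t=1}^T Z_t$.

**Lemma 3.** *If agent $i$ is $\gamma$-cautious, then $8Z\le K\Delta^2/\gamma-g/K$. If she is CRRA with coefficient $\gamma$, then also $8Z\ge\Delta^2/(K\gamma)-Kg$.*

**Theorem 1.** *There is a universal sequence $\Gamma_n=(1+o(1))\sqrt n$ with the following property. Consider any well-behaved MSR with uniform arrivals, and suppose that agent $i$ is $\gamma$-cautious with $\gamma\ge K\Gamma_n$. Then, for any utilities of the other agents as in Section 2.1, any adversary, and all $T$,*

$$\mathbb E R_i(T)\le\ln\frac{u_i'(w_{i,0})}{u_i'(W+BT)}.\tag{2}$$

*For a CRRA agent with coefficient $\gamma$, the bound is $\gamma\ln\big((W+BT)/w_{i,0}\big)$.*

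**Proof.** The main step is the following bound on her share.

**Lemma 4.** *Under uniform arrivals, every $1$-cautious agent has $\mathbb E\Delta^2\le K\Gamma_n\,\mathbb Eg$.*

With Lemma 3, this gives $\mathbb E[Z_t\mid\text{past}]\le0$ once $\gamma\ge K^3\Gamma_n$. Lemma 2 then yields (2). □

The square root comes from a trade-off. If the price reaches its limit quickly, the agent makes a few large trades and gains a lot. If it moves slowly, some rival must hold a distant mark for a long time. That rival jolts the price on each visit, and with probability $1/n$ our agent arrives next and profits from the jolt.

If the outcomes are drawn from agent $i$'s beliefs, the left side of (2) equals $\sum_t\mathbb E\,\mathrm{KL}(\pi_{i,t}\Vert p_t)$. One sufficiently cautious CRRA agent who knows the truth therefore limits the market's total expected error to $O(\log T)$.

### 3.1 LMSR as a no-regret learner under size-weighted arrivals

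**Theorem 2.** *There is a finite function $\gamma_0(L)$, with $\gamma_0(L)\to2$ as $L\to0$, such that the following holds for all $n$, $b$ and initial wealths. In a LMSR with size-weighted arrivals, if all agents are $\gamma$-cautious with $\gamma\ge\gamma_0(L)$, then (2) holds for every agent, every adversary, and all $T$.*

**Proof.** We replace Lemma 4 by the following.

**Lemma 5.** *There are absolute constants $\eta_0,C_0>0$ such that, in a LMSR with size-weighted arrivals and $\gamma$-cautious agents, if $\eta=(L+L^2)/\gamma\le\eta_0$, then every agent has $\mathbb E\Delta^2\le(2+C_0\eta)\,\mathbb Eg$.*

Let $\gamma_0(L)$ be the least $\gamma$ with $\eta\le\eta_0$ and $\gamma\ge K^2(2+C_0\eta)$, and apply Lemmas 2 and 3. □

**Arrival rate and risk tolerance:** By (1), a trade closes a fraction of about $b/(b+\tau)$ of the gap between the trader's mark and the price. Size weighting cancels this factor, so all marks adjust at the same speed. A rich agent can then no longer pull the price along slowly while the others follow at no profit.

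### 3.2 Linear regret below the thresholds

**Theorem 3.** *Consider any well-behaved MSR, any $L>0$, any initial wealths, and $n\ge2$ CRRA agents with a common coefficient $\gamma\ge1$. Suppose that one of the following holds:*

1. *$\gamma<2$, and the arrival rule is arbitrary;*
2. *$\gamma<1+\sqrt{n-1}$, and arrivals are uniform;*
3. *$n\ge3$, and arrivals are round robin;*
4. *$\gamma<\sqrt n/12$, and the arrival rule is blind.*

*Then there are an agent $i$, an adversary and a constant $c>0$ such that $\mathbb ER_i(T)\ge cT$ for all large $T$.*

**Proof sketch.** In each case we find a wealth profile and a direction of disagreement at which some agent's share is below $1/\gamma$. The adversary steers the market to that profile. It then plays a disagreement of size $\varepsilon$ twice, with opposite outcomes, which adds order $\varepsilon^2$ to $\sum_t\mathbb EZ_t$. A third event restores the wealth profile at a cost of only $O(\varepsilon^4)$, and the cycle repeats. □

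**Comparison with equilibrium:** These failures are caused by the trading process. Lemma 2 also holds in competitive equilibrium, where the budget constraint reads $\mathbb E_pc_X=w$. For CRRA $\gamma\ge1$, Jensen's inequality then gives $1/\Lambda=\mathbb E_pc_X^\gamma\ge w^\gamma$, so $Z\le0$. In equilibrium, every population in Theorem 3 has bounded regret.

## 4 Discussion and future work

The pool formed by a MSR with returning traders can be a no-regret learner, but this depends jointly on risk aversion and on who trades next. Treating agents symmetrically is costly: round robin fails for three or more agents, and uniform arrivals are optimal among blind rules only at risk aversion of order $\sqrt n$. Weighting by size removes the dependence on $n$, although it requires knowledge of the agents' risk tolerances.

Several questions remain. Our upper and lower bounds have matching leading constants only as $L\to0$, and for LMSR the proofs give constants that grow exponentially in $L$. The lower bounds use an adaptive adversary, so they say nothing about stationary environments. Finally, we have treated only binary events and myopic agents. With more outcomes, a trade is no longer an exact average of the form (1).

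---

# Supplementary Material

## S1 Model and definitions

**Proof of Lemma 1.** (a) Suppose the agent moves the price to $y$. Differentiating her mark and her expected utility gives

$$\frac{dr}{dy}=-\beta(y)\left[\frac{1-P(y)}{\tau(c_1)}+\frac{P(y)}{\tau(c_0)}\right],\qquad \frac{d}{dy}\mathbb E_\pi u(c_X)=\beta(y)\,\Lambda\,\big(P(r)-P(y)\big).\tag{3}$$

The mark is strictly decreasing in $y$, and it diverges if either $c_x$ tends to zero. Hence the optimum is the unique $y$ with $r(y)=y$. It lies between the old price and the old mark, and it leaves positive wealth in both outcomes. This is (1), with $1/\tilde m$ equal to the average of $|dr/dy|$ over the trade (its local value if the trade is null).

(b) By (a), all prices and marks stay in $[-L,L]$. Each $c_{j,x}$ is therefore at most the total opening wealth plus $B$. An agent's expected utility never falls, so $\max_xc_x\ge w$. Since $|r-\ell|\le2L$, we get $u'(\min_xc_x)\le e^{2L}u'(w)$. Thus portfolios stay in a compact set, and both weights in (1) are at least some $\epsilon>0$, with the stated uniformity.

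Sort the price and the marks as $z_{(0)}\le\dots\le z_{(n)}$, and put $\Psi=\sum_k(2/\epsilon)^kz_{(k)}$. Carry out a trade with gap $d>0$ by moving its two values linearly over a unit of time. The upper value falls at speed at least $\epsilon d$, and the lower one rises at speed at most $d$. If the lower one has rank $k$, then

$$\dot\Psi\le d\,(2/\epsilon)^k-\epsilon d\,(2/\epsilon)^{k+1}\le-d$$

at all but finitely many times. The gaps therefore sum to at most $2L\sum_k(2/\epsilon)^k$.

It follows that the price, marks and portfolios converge. Each mark equals the price infinitely often, so the limits agree. □

## S2 A general well-behaved MSR

**Proof of Lemma 2.** At the close her mark equals the price, so $p(x)=\pi(x)u'(c_x)/\Lambda_\infty$. Hence

$$\ln\frac{\pi_{i,t}(x_t)}{p_t(x_t)}=Z_t+\ln u_i'(w_{i,t-1})-\ln u_i'(w_{i,t}).$$

Sum over $t$. □

Write $X\asymp Y$ for $Y/K\le X\le KY$. Let $v$ be the agent's current certainty equivalent, defined by $u(v)=\mathbb E_\pi u(c_X)$. It starts at $w$, never decreases, and lies between $c_0$ and $c_1$.

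**Proof of Lemma 3.** Let $I$ be the interval spanned by $c_0$ and $c_1$ during one trade. Before the trade, the integral of $1/\tau$ between them is $|r-\ell|\le2L$. They then move in opposite directions, and the integrals of $1/\tau$ along their two paths add up to $|r'-r|\le2L$. So $\int_I1/\tau\le4L$. Because $(\ln u')'=-1/\tau$ and $(\ln\tau)'=\tau'/\tau$,

$$\text{on }I,\ u'\text{ varies by a factor at most }e^{4L}\text{ and }\tau\text{ by a factor at most }e^{4L/\gamma}.\tag{4}$$

By (3), $|dy/dr|\asymp\tilde m\asymp\tau(v)/b$ throughout the trade. Now split

$$Z=\ln\frac{\Lambda_\infty}{u'(v_\infty)}-\int_w^{v_\infty}\frac{dv}{\tau(v)}.$$

For the second term, (3) and (4) show that during a trade

$$\frac{dv}{\tau(v)}\asymp\frac{|r-y|\,|dr|}{4}\asymp\frac{|r-y|\,|d(r-y)|}{4(1+\tilde m)}.$$

Integrating and summing over her trades gives $\int dv/\tau(v)\asymp g/8$.

For the first term, write $u'=\chi\circ u$, so that $\chi''\circ u=\tau'/(\tau^2u')$. By Taylor's theorem, for some $\zeta$ between her closing payoffs,

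$$\Lambda_\infty-u'(v_\infty)=\tfrac12\,\chi''(u(\zeta))\,\pi(1)\pi(0)\,\big(u(c_1)-u(c_0)\big)^2.$$

The integral of $1/\tau$ between these payoffs is $|\Delta|\le2L$, so $|u(c_1)-u(c_0)|\asymp u'(v_\infty)\tau(v_\infty)|\Delta|$. Therefore $\Lambda_\infty/u'(v_\infty)-1\asymp\tau'(\zeta)\Delta^2/8$. This quantity lies in $[0,KL^2]$, so the first term is also $\asymp\tau'(\zeta)\Delta^2/8$. Both claims follow. □

**Proof of Lemma 4.** Index the steps of the event by $k=0,1,\dots$. Before step $k$, let $r_k$ be agent $i$'s mark, let $d_k=\theta_k-r_k$, and let $\kappa_k=1/(1+\tau(v_k)/b)$. The sequence $\kappa_k$ is nonincreasing and changes only when she trades. When she does, $|r_{k+1}-r_k|\asymp\kappa_k|d_k|$. Put

$$S[f]=\mathbb E\sum_k\kappa_kf_k,\qquad D=S[d^2].$$

Then $D\asymp n\,\mathbb Eg$, which is finite by Lemma 1.

Let $a_j$ be the distance from $j$'s mark to hers if $j$ has already traded, and let $a_j=0$ otherwise. Put $M=\max_ja_j$ and $Q=S[2M|d|]$.

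*Step 1: a potential for distant marks.* Let $\sigma=n^{-1/2}$. Let $H_l$ be the $l$th harmonic number, with $H_0=0$ and $H=H_n$. Sort $a_{(1)}\ge\dots\ge a_{(n)}$, let $N(y)=\#\{j:a_j^2>y\}$, and define

$$U=\sum_{l=1}^n\frac{\max\{a_{(l)}^2,\sigma M^2\}}{l}=H\sigma M^2+\int_{\sigma M^2}^\infty H_{N(y)}\,dy.$$

Initially $U=0$. Her own trade moves each $a_j$ by at most $|d|$, so it raises $U$ by at most $H(2M|d|+d^2)$.

A trade by a rival $j$ replaces $a_j$ by $|d'|$, where primes denote new values. The last expression for $U$ can only grow if $M$ is replaced by a larger number, so we may bound $U'$ using $\max\{M,M'\}\le\max\{M,|d'|\}$. Deleting $a_j$ lowers $H_{N(y)}$ by $1/N(y)$ for $y<a_j^2$. Inserting $|d'|$ raises it by at most $1$ for $y<d'^2$. Hence

$$U'-U\le-\int_{\sigma M^2}^{M^2}\frac{\mathbf 1[a_j^2>y]}{N(y)}\,dy+H\sigma d'^2+(d'^2-\sigma M'^2)_+.$$

Summed over the rivals, the integrals equal $(1-\sigma)M^2$. We now add up the expected increments of the nonnegative process $\kappa_kU_k$ and obtain

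$$\frac{1-\sigma}{n}S[M^2]\le S[(d^2-\sigma M^2)_+]+H\sigma D+\frac Hn(Q+D).\tag{5}$$

To justify the infinite sums, first stop at a finite horizon and use $Q\le2\sqrt{D\,S[M^2]}$ for the truncated sums. This gives $S[M^2]\le C_nD$ for a constant $C_n$ depending only on $n$. In particular, $Q\le2\sqrt{C_n}\,D$.

*Step 2: the square root.* For all $M\ge0$ and all $d$,

$$2\sigma M|d|\le\frac{d^2}{1-\sigma}+(1-\sigma)\sigma^2M^2-(d^2-\sigma M^2)_+.$$

If $d^2\le\sigma M^2$, this is the AM–GM inequality. Otherwise the right side is at least $\sigma d^2+\sigma M^2$. Applying $S$ and using (5) gives

$$\sigma Q\le\frac D{1-\sigma}+H\sigma D+H\sigma^2(Q+D).$$

Thus $Q\le(\sqrt n+O(\log n))D$ for large $n$. Step 1 covers the finitely many remaining $n$.

*Step 3: late trades.* Let $k_0$ be the first step before which every rival has traded. For $k\ge k_0$, all marks are within $M_k$ of $r_k$. So is the price, which equals the last trader's mark. By (1), $|\theta_\infty-r_k|\le M_k$. Telescoping $(\theta_\infty-r_k)^2$ gives

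$$\mathbb E(\theta_\infty-r_{k_0})^2\le\mathbb E\sum_k2M_k|r_{k+1}-r_k|\le\frac{KQ}{n}\le K\big(\sqrt n+O(\log n)\big)\mathbb Eg.$$

*Step 4: early trades.* For each of her trades at a step $k<k_0$, let $J_k$ count her later trades before step $k_0$. These counts are distinct, and $\sum_{z\ge0}(z+H+1)^{-2}\le1/H$. By Cauchy–Schwarz,

$$(r_{k_0}-r_0)^2\le\frac1H\sum_{k<k_0}(J_k+H+1)^2(r_{k+1}-r_k)^2.$$

Given the history through step $k$, a union bound over the rivals gives $\Pr(J_k\ge z)\le n2^{-z}$. So $(J_k+H+1)^2$ has conditional mean $O(H^2)$. Also $\sum_k(r_{k+1}-r_k)^2\le g$. Hence $\mathbb E(r_{k_0}-r_0)^2=O(\log n)\,\mathbb Eg$.

Combining Steps 3 and 4 by Minkowski's inequality proves the lemma with $\Gamma_n=\sqrt n+O(n^{1/4}\sqrt{\log n})$. □

## S3 LMSR under size-weighted arrivals

**Proof of Lemma 5.** Choose the unit of money so that $b=1$. In this proof all implied constants are absolute, and $\eta$ is small. In the current state, define

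$$m_j=\tau_j(\min_xc_{j,x}),\qquad\nu_j=1+m_j,\qquad\alpha_j=m_j/\nu_j,\qquad\lambda=1+\sum_jm_j.$$

We call $m_j$ the *mass* of $j$. Run the event in continuous time, with $j$ arriving at rate $\nu_j$, and let $\mathcal L$ be the generator. By the proof of Lemma 1, the rates and all functions below are bounded during the event, so Dynkin's formula applies.

*Step 1: one trade.* Let $\Theta_j(y)$ be the price change that $j$, with her current portfolio, would cause at a price $y\in[-L,L]$. Write $\Theta_j=\Theta_j(\theta)$. By (3) and (4), $\tilde m=(1+O(\eta))m_j$. We claim that

$$\Theta_j(y)=(1+O(\eta))\,\alpha_j(r_j-y),\qquad\frac{d\Theta_j}{dy}=-(1+O(\eta))\,\alpha_j.\tag{6}$$

The first relation follows from (1). For the second, let $y'=y+\Theta_j(y)$, let $(c_0',c_1')$ be the new portfolio, and put $\psi(z)=(1-P(z))/\tau_j(c_1')+P(z)/\tau_j(c_0')$. Differentiating the equation that sets her new mark equal to $y'$ gives

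$$\frac{d\Theta_j}{dy}=-\frac{1+\psi(y')-\psi(y)}{1+\psi(y')}.$$

By (4), $\psi(y')=(1+O(\eta))/m_j$ and $|\psi(y')-\psi(y)|=O(L/\gamma)\,|\Theta_j(y)|/m_j=O(\eta)$. This proves (6).

A trade changes each $c_{j,x}$ by at most $|\Theta_j|$. It therefore changes $m_j$ by at most $|\Theta_j|/\gamma=O(\eta\alpha_j)$.

*Step 2: a forecast of the closing price.* Put $f_j(y)=\nu_j\Theta_j(y)$ if $m_j\le1$, and $f_j(y)=m_j(r_j-y)$ otherwise. In both cases $f_j(r_j)=0$, the slope of $f_j$ is $-(1+O(\eta))m_j$, and

$$f_j(\theta)=\nu_j\Theta_j+O(\eta\alpha_j|\Theta_j|).\tag{7}$$

For $m_j>1$, (7) follows from $\Theta_j=\tilde m(r_j-\theta')$ and $\alpha_j>1/2$.

Let $\mu\in[-L,L]$ be the unique zero of

$$\Phi(y)=\theta-y+\sum_jf_j(y),$$

a function with slope $-(1+O(\eta))\lambda$. Put $\xi=\theta-\mu$.

A trade by $j$ changes $\Phi(\mu)$ by $\Theta_j+f_j^{\rm new}(\mu)-f_j(\mu)$. We claim that this is $O(\eta\alpha_j(|\Theta_j|+|\xi|))$.

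- If $m_j\le2$, then $m_j\le3\alpha_j$. Up to an error of the claimed size, $f_j^{\rm new}(\mu)=m_j(\xi+\Theta_j)$ and $f_j(\mu)=\nu_j\Theta_j+m_j\xi$. The main terms cancel.
- If $m_j>2$, both versions of $f_j$ are linear. The change equals $\nu_j\Theta_j-f_j(\theta)+(m_j^{\rm new}-m_j)(\xi+\Theta_j)$, which has the claimed size by (7) and Step 1.

So the trade moves $\mu$ by

$$\delta_j=O\big(\eta\alpha_j(|\Theta_j|+|\xi|)/\lambda\big).\tag{8}$$

*Step 3: drifts.* Let $e_j=r_j-\mu$ and $d_j=\theta-r_j=\xi-e_j$, and write $e,d$ for $e_i,d_i$. Define

$$q=\frac1\lambda\sum_j\nu_j\Theta_j^2,\qquad F=\frac1\lambda\sum_jm_j\alpha_je_j^2,\qquad\mathcal N=e^2+\xi^2+F.$$

By (6), $q=(1+O(\eta))\lambda^{-1}\sum_jm_j\alpha_jd_j^2$. Hence $\mathcal N$ and $d^2+\xi^2+q$ agree up to an absolute factor. From (7), (8) and Cauchy–Schwarz,

$$\frac1\lambda\sum_j\nu_j\Theta_j=-\xi+O(\eta\sqrt{\mathcal N}),\qquad\sum_j\nu_j|\delta_j|=O(\eta\sqrt{\mathcal N}),\qquad\sum_j\nu_j\delta_j^2=O(\eta^2\mathcal N).\tag{9}$$

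Write $\simeq$ for equality up to $O(\eta\mathcal N)$. To this accuracy, we may freeze $\mu$ and the masses when computing the drifts of $e^2$, $\xi^2/\lambda$, $d^2/\lambda$ and $F$. Indeed, with these frozen, a trade by $j$ sets both $\xi$ and $e_j$ to $\xi+\Theta_j$ and leaves the other $e_l$ unchanged. Updating $\mu$ and the masses afterwards changes each of the four functions by $O(\eta\alpha_j/\lambda)(\mathcal N+\Theta_j^2)$. Multiplying by $\nu_j$ and summing gives $O(\eta\mathcal N)$.

A trade moves the trader's mark by $(1+O(\eta))d_j/\nu_j$. It changes $d$ to $d+\Theta_j$, except that $i$'s own trade sets $d$ to zero. Therefore

$$\begin{aligned}
\mathcal Le^2&\simeq2ed+d^2/\nu_i=\xi^2-e^2-\alpha_id^2,\\
\mathcal L(\xi^2/\lambda)&\simeq-2\xi^2+q,\\
\mathcal L(d^2/\lambda)&\simeq-2d\xi+q-d^2/(\nu_i\lambda),\\
\mathcal LF&\simeq\lambda^{-1}\textstyle\sum_jm_j\alpha_j(\xi^2-e_j^2-\alpha_jd_j^2).
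\end{aligned}\tag{10}$$

*Step 4: the forecast moves little.* By (10),

$$\mathcal L\Big(F+\frac{\xi^2}{2\lambda}\Big)\simeq-\frac{\xi^2}\lambda+\frac1\lambda\sum_jm_j\Big[-(1-\alpha_j)\xi^2-\alpha_je_j^2+\alpha_j(\tfrac12-\alpha_j)d_j^2\Big].$$

Each bracket is at most $-(\xi^2+\alpha_je_j^2)/16$. For $\alpha_j\le3/4$, the bound $d_j^2\le3\xi^2+\frac32e_j^2$ shows that its last term is at most $\frac3{16}\xi^2+\frac34\alpha_je_j^2$. For $\alpha_j>3/4$, that term is at most $-\frac3{16}d_j^2\le-\frac3{32}\xi^2+\frac3{16}e_j^2$.

It follows that $Y=F+\xi^2/(2\lambda)+e^2/32$ satisfies $\mathcal LY\le-\mathcal N/64$ for small $\eta$. In particular, $\mathbb E\int_0^\infty\mathcal N<\infty$.

Since $Y\le\mathcal N$, concavity of the square root gives $\mathcal L\sqrt Y\le-\sqrt{\mathcal N}/128$. (If $Y=0$, then $\mathcal N=0$ and all trades are null.) Given the state at time $s$, the integral $\int_s^\infty\sqrt{\mathcal N}$ thus has mean at most $128\sqrt{\mathcal N_s}$. Hence $\mathbb E(\int\sqrt{\mathcal N})^2\le256\,\mathbb E\int\mathcal N$. Splitting $\mu$ into its drift and a martingale, and using (9), we obtain

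$$\mathbb E(\mu_\infty-\mu_0)^2=O(\eta^2)\,\mathbb E\!\int_0^\infty\mathcal N.\tag{11}$$

*Step 5: the factor two.* Let $D=\mathbb E\int_0^\infty d^2$, so that $\mathbb Eg=(1+O(\eta))D$. For $0<\epsilon\le1/2$, put

$$V=e^2+(d^2-\epsilon\xi^2)/\lambda.$$

Since $\xi^2\le2e^2+2d^2$ and $\lambda\ge1$, we have $V\ge(1-2\epsilon)e^2$. By (10) and $e-\xi=-d$, there is an absolute $C$ with

$$\mathcal LV\ge-(2+C\eta)\,d^2+(\epsilon-C\eta)(q+\xi^2).$$

The forecast $\mu$ lies in the range of the price and the marks, so $\mu_\infty=\theta_\infty$ and $V\to0$. Dynkin's formula gives

$$(1-2\epsilon)(\ell_i-\mu_0)^2+(\epsilon-C\eta)\,\mathbb E\!\int_0^\infty(q+\xi^2)\le(2+C\eta)D.$$

Taking $\epsilon=C\eta$ yields $(\ell_i-\mu_0)^2\le(2+O(\eta))D$. Taking $\epsilon=1/2$ yields $\mathbb E\int\mathcal N=O(D)$. Finally, $\Delta=(\mu_0-\ell_i)+(\mu_\infty-\mu_0)$, so (11) and Minkowski's inequality give $\mathbb E\Delta^2\le(2+O(\eta))D$. □

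## S4 Linear regret below the thresholds

The *linear model* with masses $m\in(0,\infty)^n$ and initial marks $z\in\mathbb R^n$ starts at price $0$ and applies (1) with $\tilde m=m_j$ whenever $j$ trades. The argument of Lemma 1(b) applies to it. It conserves $\theta+\sum_jm_jr_j$, so it converges to

$$\bar z=\frac{\sum_jm_jz_j}{1+\sum_jm_j}.$$

Let $\hat\Delta=\bar z-z_i$, and let $\hat g$ be agent $i$'s gain in this model, viewed as a function of the order.

A trade by $j$ lowers the *energy* $\mathcal E=\theta^2+\sum_jm_jr_j^2$ by $\frac{m_j}{1+m_j}(\theta-r_j)^2$. So agent $i$'s trades remove exactly $m_i\hat g$.

**Lemma 6.** *In the setting of Theorem 3, suppose there are $m,z,i$ and $\delta>0$ such that the order in every event satisfies $\mathbb E\hat g\le\hat\Delta^2/\gamma-\delta$, whatever the past and the beliefs. Then the conclusion of Theorem 3 holds.*

**Proof.** *Linearization.* Consider an event whose opening wealths $w$ lie in a fixed compact set and whose belief log-odds $\ell$ are $O(\varepsilon)$. By Lemma 1 the gaps sum to $O(\varepsilon)$, so portfolios stay within $O(\varepsilon)$ of $w$. By (3), every trade of $j$ has $\tilde m=w_j/(\gamma b)+O(\varepsilon)$.

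Compare this event with a linear model that has the same order, initial marks $\ell$, and any masses $w_j/(\gamma b)+O(\varepsilon)$. Averaging does not increase sup-norm distances. Each step therefore adds to the distance between the two states at most $O(\varepsilon)$ times the gap in the linear model, and the states stay $O(\varepsilon^2)$ apart.

Uniformly over orders, then, the values of $\Delta$ in the two models differ by $O(\varepsilon^2)$ and the gains differ by $O(\varepsilon^3)$. A trade pays $(x-\frac12)\,b\,\tilde m(r-r')$ up to a relative error $O(\varepsilon)$. So agent $j$'s total payoff in outcome $x$ is

$$(x-\tfrac12)\frac{w_j}\gamma(\ell_j-\bar\ell)+O(\varepsilon^2).\tag{12}$$

*Steering.* The map $\ell\mapsto(\ell_j-\bar\ell)_j$ is invertible, because the weights in $\bar\ell$ sum to less than one. By (12) with $x=1$, the adversary can produce any small change $h$ in the wealth vector, with error $O(\|h\|^2)$, using beliefs of size $O(\|h\|)$.

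Let $w^*=\gamma bm$. Place waypoints at most $\varepsilon$ apart on the segment from the initial wealths to $w^*$, and aim at each in turn. This reaches $w^*$ up to $O(\varepsilon^2)$. One more event reduces the error to $O(\varepsilon^4)$, which is at most $\varepsilon^2$ for small $\varepsilon$.

*The cycle.* Starting within $\varepsilon^2$ of $w^*$, play beliefs $\varepsilon z$ with outcome $1$, and then $\varepsilon z$ with outcome $0$. Apply Lemma 3 with a log-odds bound of order $\varepsilon$, so that $K=1+o(1)$. In each of the two events, conditionally on the past,

$$8\,\mathbb EZ\ge\delta\varepsilon^2-o(\varepsilon^2).$$

The first-order payoffs in (12) cancel, so the wealths end within $O(\varepsilon^2)$ of $w^*$. A third event, with beliefs of size $O(\varepsilon^2)$, returns them to within $\varepsilon^2$ of $w^*$. In that event $g=O(\varepsilon^4)$, so $Z\ge-O(\varepsilon^4)$.

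Fix $\varepsilon$ so small that all these beliefs lie in $[-L,L]$ and each cycle adds at least $\delta\varepsilon^2/8$ to $\sum_t\mathbb EZ_t$. Repeat the cycle forever. The wealths stay in a compact set, so Lemma 2 gives linear expected regret. □

**Proof of Theorem 3, case 1.** In the linear model, give agent $i$ mass $m_i$ and mark $1$, and give every rival mass $N$ and mark $0$. Put $\alpha=m_i/(1+m_i)$. The energy starts at $m_i$, so all rivals' marks stay within $\sqrt{m_i/N}$ of zero.

Let $N\to\infty$, and ignore immediate repeat visits, which change nothing. For each fixed $k$, uniformly over orders, her $k$th trade starts at price $o(1)$ and ends at $\alpha^k+o(1)$. The rival who trades next removes energy $\alpha^{2k}+o(1)$. Hence

$$\limsup_{N\to\infty}\ \sup_{\text{orders}}\hat g\le1-\frac1{m_i}\sum_{k\ge1}\alpha^{2k}=\frac1{1+\alpha},\qquad\hat\Delta\to-1.$$

Since $\gamma<2$, we can choose $m_i$ with $1+\alpha>\gamma$. Lemma 6 then applies for large $N$. □

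For a blind rule, define

$$(Az)_j=\sum_la_{lj}(z_j-z_l),\qquad\mathsf D_j(z)=\sum_la_{lj}(z_j-z_l)^2.$$

The sums $\sum_la_{lj}$ and $\sum_la_{jl}$ both equal the frequency of $j$. It follows that

$$\sum_j(Az)_j=0,\qquad\sum_j\mathsf D_j(z)=2\sum_jz_j(Az)_j.\tag{13}$$

Moreover, $-A$ generates an irreducible Markov chain on the agents.

**Lemma 7.** *Consider a blind rule. Suppose that $z\ge0$, that $z_k=0$ for some $k$, and that $(Az)_j\ge0$ for all $j\ne k$. If some agent $i$ has $z_i(Az)_i>0$ and*

$$\frac{\mathsf D_i(z)}{2z_i(Az)_i}<\frac1\gamma,\tag{14}$$

*then the hypothesis of Lemma 6 holds.*

**Proof.** Let $\phi_j$ be the expected time for the chain to reach $k$ from $j$. Then $\phi_k=0$, while $\phi_j>0$ and $(A\phi)_j=1$ for $j\ne k$. Replace $z$ by $z+\epsilon\phi-\epsilon^2\mathbf 1$, with $\epsilon>0$ small enough to preserve (14). Now $z_j$ and $(Az)_j$ are both positive for $j\ne k$. Both are negative for $j=k$, by (13). So $t_j=(Az)_j/z_j>0$ for all $j$.

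Take masses $Nt_j$ and initial marks $z$. By (13), $\bar z=0$, so $\hat\Delta=-z_i$.

After the first step, the price is the previous trader's mark. When $j$ follows $l$, her mark therefore moves by $(r_l-r_j)/(1+Nt_j)$. Between steps $Ns$ and $N(s+h)$, the marks move by $O(h)$, and almost surely $j$ follows $l$ a total of $Nha_{lj}+o(N)$ times. Let $N\to\infty$ and then $h\to0$. By Gronwall's inequality, the marks at step $\lfloor Ns\rfloor$ converge almost surely, uniformly for bounded $s$, to the solution of

$$t_j\dot r_j=-(Ar)_j,\qquad r(0)=z.$$

This solution is $r(s)=e^{-s}z$.

In the same way, her gain up to step $Ns$ converges to $t_i^{-1}\int_0^s\mathsf D_i(r)=(1-e^{-2s})\,\mathsf D_i(z)/(2t_i)$. Her later gain is at most the remaining energy divided by $Nt_i$, whose limit is $O(e^{-2s})$. Also $\hat g\le\sum_jt_jz_j^2/t_i$ for every $N$. Dominated convergence gives $\mathbb E\hat g\to\mathsf D_i(z)/(2t_i)$. Thus $\mathbb E\hat g/\hat\Delta^2$ tends to the left side of (14), and any sufficiently large $N$ will do. □

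**Proof of Theorem 3, cases 2–4.** In each case we exhibit a vector satisfying Lemma 7.

*Case 2.* Here $a_{lj}=1/n^2$. Let $s=1/(1+\sqrt{n-1})$, so that $s\le1/2$ and $(n-2)s^2+2s=1$. Take

$$z=(0,\,1-s,\,\dots,\,1-s,\,1),\qquad k=1,\qquad i=n.$$

For $1<j<n$ we have $(Az)_j=(1-2s)/n^2\ge0$. The ratio in (14) is

$$\frac{1+(n-2)s^2}{2(1+(n-2)s)}=s<\frac1\gamma.$$

*Case 3.* Here $(Az)_j=(z_j-z_{j-1})/n$, with indices taken cyclically. Use $z$, $k$ and $i$ of the same form, now with any $s\in(0,1)$. Since $n\ge3$, the ratio in (14) is $s/2$, which is below $1/\gamma$ for small $s$.

*Case 4.* For $j\ne k$, let $h^{jk}_l$ be the probability that the chain started at $l$ reaches $j$ before $k$. Then $Ah^{jk}$ vanishes outside $\{j,k\}$. By (13), the usual capacity satisfies

$$C_{jk}:=(Ah^{jk})_j=\tfrac12\sum_l\mathsf D_l(h^{jk})>0.$$

It is symmetric, because $h^{kj}=\mathbf 1-h^{jk}$.

Choose a pair $j,k$ of least capacity $C$. Exchanging $j$ and $k$ if necessary, at least half of the agents have $h^{jk}_l\ge1/2$. One of them, say $i$, has $\mathsf D_i(h^{jk})\le4C/n$, and $i\ne k$. Put

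$$z=h^{jk}+\frac{C}{\sqrt n\,C_{ik}}\,h^{ik}.$$

This vector satisfies the sign conditions of Lemma 7, with $z_i\ge1/2$ and $(Az)_i\ge C/\sqrt n$. Moreover,

$$\mathsf D_i(z)\le\frac{8C}n+\frac{2C^2}{nC_{ik}^2}\cdot2C_{ik}\le\frac{12C}n.$$

The ratio in (14) is therefore at most $12/\sqrt n<1/\gamma$. □
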